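# Regression quantiles with ordinary smooth errors-in-variables: minimax rates and the cost of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a conditional quantile function on $[0,1]^d$ when the covariate is observed with an independent ordinary smooth error. The quantile function is $s$-Hölder. The conditional density of the residual is $a$-Hölder in the covariate and $r$-Hölder in the residual. Boundedness and positivity conditions are imposed, but the design density need not be smooth. For classes of large enough radius we find the pointwise and uniform minimax rates up to constants. There are four regimes, and only one is the classical deconvolution rate. For any finite family of classes we also characterize, up to logarithms, the polynomial rates that one estimator can attain simultaneously. Adaptation can cost a power of the sample size.

*Key words and phrases.* Conditional quantiles, deconvolution, errors-in-variables, minimax rates, adaptation.

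## 1. Introduction

Let $(X,Y)$ take values in $\mathbb R^d\times\mathbb R$, fix $0<p<1$, and write
$$Y=q(X)+\varepsilon,\qquad P(\varepsilon\le0\mid X)=p.\tag{1.1}$$
We wish to estimate $q$ on $I=[0,1]^d$ from $n$ independent copies of $(X^e,Y)$, where
$$X^e=X+\eta.\tag{1.2}$$
The error $\eta$ is independent of $(X,Y)$, and its characteristic function $\Phi$ decays polynomially, with order $\beta>0$.

Ioannides & Matzner-Løber (2003, Theorem 3.5) treat $d=1$ with a twice differentiable joint density. Their estimator has mean squared error of order $h^4+1/(nh^{1+2\beta})$, which is $n^{-4/(2\beta+5)}$ at the best bandwidth. They give no lower bound. Without measurement error, the rate is governed by the smoothness of $q$ alone (Chaudhuri, 1991). We determine what governs it under (1.2).

Let $q$ have smoothness $s>0$. Let the conditional density $\varphi(e|x)$ of $\varepsilon$ have smoothness $a\ge0$ in $x$ and $r>0$ in $e$. Put $\gamma=2\beta-1$ and
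$$\mathcal T=\Big\{(u,v):\ 0\le u\le \tfrac1s,\ \ 0\le v\le\tfrac1{r+1},\ \ au+v\le1\Big\},$$
$$\kappa_0=\frac{d+2\beta}{s},\qquad \kappa_1=\max_{\mathcal T}\,(du+\gamma v),\qquad \kappa=\kappa(s,a,r)=\max(\kappa_0,\kappa_1).\tag{1.3}$$
Call the parameters *critical* if $a\gamma=d$, $a>sr/(r+1)$ and $\gamma\ge\kappa_0$. In that case $\kappa=\kappa_1=\gamma$. Define
$$\rho(N)=N^{-1/(2+\kappa)}\times\begin{cases}(\log N)^{2\beta/(2\beta+1)}&\text{in the critical case,}\\1&\text{otherwise.}\end{cases}\tag{1.4}$$

Under Assumptions (A) and (E.OS) below, for classes of large enough radius, we prove the following.

* The minimax rate is $\rho(n)$ at every point of $I$, and $\rho(n/\log n)$ in the uniform norm (Theorem 3.5). The error law may be known, or estimated from $n$ independent auxiliary errors.
* In particular, let $d=1$, $s=2$ and $a=0$, so that neither the design density nor the residual density need be continuous in $x$. Then the mean squared error $n^{-4/(2\beta+5)}$ is attainable if and only if $r\ge1-1/\beta$.
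* A pairwise condition decides, up to logarithms, which polynomial rates are simultaneously attainable on finitely many classes (Theorem 3.6). There are two classes with the same minimax rate such that every estimator loses a power of $n$ on at least one of them.

The results concern rates. We do not obtain exact constants or limit laws.

Section 2 reviews earlier estimators and constructs ours. Section 3 contains the assumptions and results. The proofs are in the Appendix.

## 2. Notations

Write $\langle t\rangle=(1+|t|^2)^{1/2}$, and let $\|\cdot\|_\infty$ be the supremum norm on $I$. For $\sigma>0$, the $C^\sigma$ norm bounds the derivatives of order less than $\sigma$, and the Hölder constants, with exponent $\sigma-\lceil\sigma\rceil+1$, of those of order $\lceil\sigma\rceil-1$. The $C^0$ norm is the supremum norm and requires no continuity. Positive constants $c,C$ may change from line to line. They do not depend on $n$, on the point $z\in I$, or on the law within its class. Throughout, $n$ is large.

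### 2.1. Nonparametric conditional quantile estimates

Deconvoluting kernels go back to Stefanski & Carroll (1990) and Fan (1991). Fan & Truong (1993) obtained the optimal rate for mean regression, which corresponds to $\kappa_0$. Delaigle, Fan & Carroll (2009) introduced the local polynomial version.

Ioannides & Matzner-Løber invert a deconvoluting kernel estimate of the conditional distribution function. Confidence bands with an estimated error law were later studied by Kato & Sasaki (2019) for conditional means and distribution functions, and by Hou, Huang & Zhang (2025) for conditional quantiles. Schennach (2008) proved consistency in a model with instruments.

The usual bias analysis of these kernel estimators uses the smoothness in $x$ of the design density and of $F_{Y|X}(y|x)$, with $y$ fixed. Our assumptions give no smoothness for the first, and guarantee at most $\sigma=\min(s,a,r+1)$ for the second. Even with a smooth design, that analysis leads to the exponent $(d+2\beta)/\sigma$ in place of $\kappa$. By (1.3), this is strictly larger whenever $0<\sigma<s$.

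For unconditional quantiles, Dattner, Reiß & Trabs (2016) found the optimal rate. For $\beta>1/2$ it corresponds to the point $(0,1/(r+1))$ of $\mathcal T$. Adaptation costs at most a logarithmic factor in their problem.

### 2.2. Deconvoluting kernels

Let $g(x,y)$ be smooth and compactly supported in $x$, and put $\hat g(t,y)=\int e^{-it\cdot x}g(x,y)\,dx$. Define
$$W_\eta g(w,y)=(2\pi)^{-d}\int e^{it\cdot w}\,\frac{\hat g(t,y)}{\Phi(t)}\,dt.\tag{2.1}$$
Let $T(g)$ be the average of $W_\eta g(X_i^e,Y_i)$ over a subsample of size $n'$. Let $T^{\rm med}(g)$ be the median of the averages obtained by cutting the subsample into $\lceil C_0\log n\rceil$ equal blocks. This is the median of means of Nemirovski & Yudin (1983).

If $\Phi$ is unknown, we assume that an independent sample of $n$ errors is available, and split it in the same way as the data. Following Neumann (1997), in each average of $n'$ terms we replace $1/\Phi$ by
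$$\Psi=\hat\Phi^{-1}\mathbf 1\{|\hat\Phi|\ge n'^{-1/2}\},$$
where $\hat\Phi$ is the empirical characteristic function of the corresponding $n'$ errors. All results below hold in both settings.

### 2.3. The estimator

We smooth the quantile score around a pilot curve and then deconvolve it. Smoothing followed by correction was used for linear quantile regression by Wang, Stefanski & Zhu (2012). Here the score is also split into a telescoping sum, as in the sparse grids of Smolyak (1963), and each term receives its own covariate window.

Fix an integer $D>\max(s,a,r+1,\beta)$. Let $K_x$ be a $C^\infty$ probability density supported in $I$. Let $K_y$ be $C^\infty$ and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,D$. Put $\Lambda(u)=\int_{-\infty}^uK_y$. Let $U(x)=(x^\alpha)_{|\alpha|\le D}$, with first entry $1$.

The tuning parameters are an accuracy $\delta$, response bandwidths $b_j=2^{-j}b_0$, and covariate bandwidths $H_j$, for $0\le j\le J$. We always take $H_0=h=\delta^{1/s}$ and $h\le H_j\le1$. For $z\in I$ set
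$$K_j(x)=H_j^{-d}K_x\Big(z+\frac{x-z}{H_j}\Big),\quad U_j(x)=U\Big(\frac{x-z}{H_j}\Big),\quad \Pi_j={\rm diag}\big((h/H_j)^{|\alpha|}\big).$$
Then $U_j=\Pi_jU_0$. The kernel $K_j$ is supported in $Q_j=z+H_j(I-z)$, and $Q_0\subset Q_j\subset I$.

Pilot curves are taken from
$$\Theta=\{\theta\in C^\infty(\mathbb R^d):\ |\partial^\alpha\theta|\le C_1\max(1,h^{s-|\alpha|})\text{ for }|\alpha|\le D\}.$$
Given values on a grid in $I$ of mesh of order $h\delta$, their *fit* is an element of $\Theta$ that minimizes the largest deviation from these values, up to $\delta$. For measurability, it is chosen from a countable $\|\cdot\|_\infty$-dense subset.

*Start.* At each grid point $z$, take the smallest $y'\in\delta\mathbb Z\cap[-L-1,L+1]$ such that
$$T^{\rm med}\big(K_0(x)(\mathbf 1\{y\le y'\}-p)\big)\ge0,$$
or $0$ if there is none. Here $L$ is the constant in Assumption (A). The first pilot is the fit of these values.

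*Step.* Given a pilot $\theta$, put
$$\psi_0=\Lambda\Big(\frac{\theta(x)-y}{b_0}\Big)-p,\qquad \psi_j=\Lambda\Big(\frac{\theta(x)-y}{b_j}\Big)-\Lambda\Big(\frac{\theta(x)-y}{b_{j-1}}\Big)\quad(j\ge1),$$
$$\Gamma_j=E[(K_jU_jU_j^\top)(X)],\qquad S=E[(K_0U_0U_0^\top)(X)\,\varphi(0|X)].$$
On a fresh subsample, obtain $\hat\Gamma_j$ and $\hat S$ by applying $T^{\rm med}$ entrywise to
$$K_jU_jU_j^\top\quad\text{and}\quad K_0U_0U_0^\top\,\bar b^{-1}K_y\big((\theta(x)-y)/\bar b\big),\qquad \bar b=\max(h,\sqrt\delta).$$
With $e_1$ the first coordinate vector, define
$$g_z(x,y)=e_1^\top\hat S^{-1}\sum_{j=0}^J\hat\Gamma_0\Pi_j\hat\Gamma_j^{-1}U_j(x)K_j(x)\psi_j(x,y),\tag{2.2}$$
or $g_z=0$ if a matrix is singular. The next pilot is the fit of the values $\theta(z)-T^{\rm med}(g_z)$, computed on another fresh subsample.

Let $\hat q$ be the pilot after a fixed number $\nu$ of steps. For pointwise estimation, perform one further step at $z$ with $T$ in place of the last median, and let $\check q(z)$ be $\hat q(z)-T(g_z)$, truncated to $[-L,L]$. In all, $2\nu+3$ subsamples of equal size are used.

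## 3. Ordinary smooth case

### 3.1. Assumptions

**Assumption (A).** The error $\eta$ is independent of $(X,Y)$. The law of $(X,Y)$ belongs to the class $\mathcal P(s,a,r)$ of radius $L$, defined by (1.1) and the following conditions.

(i) The density $f$ of $X$ and the conditional density $\varphi(e|x)$ of $\varepsilon$ are bounded by $L$.

(ii) For $x\in I$, $f(x)\ge1/L$ and $\varphi(0|x)\ge1/L$.

(iii) For $|e|\le1$ and $x\in I$, the norms $\|q\|_{C^s(I)}$, $\|\varphi(e|\cdot)\|_{C^a(I)}$ and $\|\varphi(\cdot|x)\|_{C^r[-1,1]}$ are at most $L$.

**Assumption (E.OS).**

(i) $|\Phi(t)|\ge c\langle t\rangle^{-\beta}$ on $\mathbb R^d$.

(ii) With $m=\lfloor d/2\rfloor+1$, we have $E|\eta|^m<\infty$, and $\Xi(t)=\max_{|\alpha|\le m}|\partial^\alpha\Phi(t)|\le C|t|^{-\beta}$ on some nonempty open cone.

Part (ii) is used only for the lower bounds. Both parts hold for independent Gamma or Laplace coordinates, with $\beta$ the sum of their orders. Some coordinates may be free of error.

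**Assumption (B).** For some $k\ge\kappa_0$, $N\in\{n,n/\log n\}$ and $\ell\in\{1,\log n\}$, we have $\delta=(N\ell)^{-1/(2+k)}$, and

(i) $\delta\le b_J\le b_0\le\delta^c$, with $b_0\le h$ if $J\ge1$;

(ii) $b_J^{r+1}+\sum_{j=1}^J\min(b_jH_j^a,\,b_j^{r+1})\le C\ell\delta$;

(iii) $\sum_{j=0}^JH_j^{-d}b_j^{-\gamma}\le C\ell\delta^{-k}$.

Assumption (B) concerns only the tuning. Suitable choices are given in the proofs of Theorems 3.5 and 3.6.

### 3.2. Results

Put $\|g\|_\beta^2=\iint\langle t\rangle^{2\beta}|\hat g(t,y)|^2dt\,dy$, omitting the $y$ integral for a function of $x$ alone. Let $\mathcal V(g)$ be the infimum of $\|g_1\|_\beta^2+\|g_2\|_\beta^2$ over all decompositions $g=g_1(x,y)+g_2(x)g_3(y)$ with $|g_3|\le1$.

**Lemma 3.1.** *Under (A) and (E.OS)(i),*
$$E\big(T(g)-Eg(X,Y)\big)^2\le C\,\mathcal V(g)/n'.$$
*If $n'\ge cn$, then with probability at least $1-n^{-C_0/8}$,*
$$|T^{\rm med}(g)-Eg(X,Y)|\le C\big(\mathcal V(g)\log n/n\big)^{1/2}.$$

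In the next two theorems $\theta\in\Theta$, $\hat\Gamma_j$ and $\hat S$ are held fixed. We suppose that
$$R=\|\theta-q\|_\infty,\qquad \epsilon_\Gamma=\max_j\|\hat\Gamma_j-\Gamma_j\|,\qquad\epsilon_S=\|\hat S-S\|$$
are below a sufficiently small constant.

**Theorem 3.2 (Bias).** *Under (A) and (B),*
$$|\theta(z)-Eg_z(X,Y)-q(z)|\le C\big\{\ell\delta+b_0\epsilon_\Gamma+R\,(b_0^r+R^{r\wedge1}+\epsilon_S)\big\}.$$

**Theorem 3.3 (Variance).** *Under (A) and (B), $\mathcal V(g_z)\le C\ell\delta^{-k}=CN(\ell\delta)^2$.*

Each step therefore contracts the pilot error by a power of $n$, until the target accuracy is reached.

**Theorem 3.4 (Risk of the estimator).** *Assume (A), (E.OS)(i) and (B), and take the constants $C_0,C_1,\nu$ large enough. Put $\bar\rho=\ell\delta\,(N\log n/n)^{1/2}$. Then*
$$P(\|\hat q-q\|_\infty>C\bar\rho)\le C/n,\qquad E\|\hat q-q\|_\infty^2\le C\bar\rho^2.$$
*If $N=n$, then also $E(\check q(z)-q(z))^2\le C(\ell\delta)^2$ for all $z\in I$.*

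The next theorem is the main result.

**Theorem 3.5 (Minimax rates).** *Let $s,r,\beta>0$ and $a\ge0$. Assume (A) and (E.OS), with $L$ large enough. Then, for every $z\in I$,*
$$\inf_{\tilde q}\sup_{\mathcal P(s,a,r)}E\big(\tilde q(z)-q(z)\big)^2\asymp\rho(n)^2,\qquad \inf_{\tilde q}\sup_{\mathcal P(s,a,r)}E\|\tilde q-q\|_\infty^2\asymp\rho(n/\log n)^2,$$
*where the infima are over all estimators. The rates are attained by $\check q$ and $\hat q$, tuned with knowledge of $(s,a,r,\beta,L)$.*

**Comments.** If $\beta\le1/2$ or $s\le r+1$, then $\kappa=\kappa_0$, and the rate is the classical $n^{-s/(2s+2\beta+d)}$. For $\beta>1/2$, solving (1.3) shows that $\kappa$ is the larger of $\kappa_0$ and
$$\begin{cases}d/s+\gamma/(r+1)&\text{if }a\le sr/(r+1),\\ (\gamma+dr/a)/(r+1)&\text{if }a>sr/(r+1),\ a\gamma\ge d,\\ d/s+\gamma(1-a/s)&\text{if }a>sr/(r+1),\ a\gamma<d.\end{cases}$$
All four regimes occur. For $d=1$, Laplace errors ($\beta=2$) and $s=5$, the pairs $(a,r)=(0,4)$, $(0,1)$, $(5,1)$, $(1/5,1/100)$ give $\kappa=1$, $17/10$, $8/5$, $77/25$. The pair $(1/3,1/100)$ is critical.

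The slower rates arise because a quantile curve can be moved by rearranging mass in a thin strip around it. When the curve is tilted, the covariate error blurs this strip.

**Theorem 3.6 (Adaptation).** *Assume (E.OS), with $\eta$ independent of $(X,Y)$. Let $\mathcal P_i=\mathcal P(s_i,a_i,r_i)$ be finitely many classes, with $L$ large enough, and let $k_i>0$. Consider the condition*
$$\max(k_i,k_j)\ge\kappa(s_i,a_j,r_j)\quad\text{for all }i,j.\tag{3.1}$$

*(i) If (3.1) holds, a single estimator satisfies, for every $i$,*
$$\sup_{\mathcal P_i}E\|\tilde q-q\|_\infty^2\le Cn^{-2/(2+k_i)}\log^4n.$$

*(ii) If (3.1) fails, there is $c>0$ such that, for every estimator and every $z\in I$,*
$$\max_i\ n^{2/(2+k_i)}\sup_{\mathcal P_i}E\big(\tilde q(z)-q(z)\big)^2\ge n^c.$$

**Comments.** Take $d=1$ and Laplace errors. The class $\mathcal P(2,2,2)$ has the degree of smoothness considered by Ioannides & Matzner-Løber, and its minimax mean squared error is $n^{-4/9}$. The class $\mathcal P(4,0,1/3)$ has the same rate. But $\kappa(2,0,1/3)=11/4$, and by the proof of (ii) every estimator has worst-case mean squared error at least $cn^{-8/19}$ on one of the two.

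For linear functionals in Gaussian models, Cai & Low (2005) showed that adaptation is governed by a between-class modulus and may cost a power of the noise level. Condition (3.1) plays that role here.

## 4. Appendix

### Proof of Lemma 3.1

The densities of $X$, $X^e$, $(X,Y)$ and $(X^e,Y)$ are bounded. If $\Phi$ is known, Fourier inversion gives $E[W_\eta g(X^e,Y)\mid X,Y]=g(X,Y)$. Plancherel's identity and (E.OS)(i) bound the second moment of $W_\eta g(X^e,Y)$ by $C\mathcal V(g)$.

If $\Phi$ is estimated, put $Z=\sqrt{n'}\,|\hat\Phi-\Phi|$, so that $\sup_tEZ^4\le C$. Treating the cases $\Psi\neq0$ and $\Psi=0$ separately gives
$$|\Psi|\le\frac{1+Z}{|\Phi|},\qquad|\Phi\Psi-1|\le\frac{(1+Z)^2}{\sqrt{n'}\,|\Phi|}.$$
Given the auxiliary errors, the variance of $T(g)$ is at most $C\sum_{i=1}^2\|\hat g_i\Psi\|_2^2/n'$. By Jensen's inequality and Plancherel's identity, its squared bias is at most $C\sum_{i=1}^2\|\hat g_i(\Phi\Psi-1)\|_2^2$. Taking expectations proves the first claim.

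By Chebyshev's inequality, each block satisfies the second bound with probability at least $3/4$. Hoeffding's inequality then gives the claim for the median. ∎

### Proof of Theorem 3.2

The matrix $\int K_x(u)U(u-z)U(u-z)^\top du$ is positive definite and continuous in $z\in I$. By (A), the eigenvalues of $\Gamma_j$ and $S$ therefore lie in $[c,C]$. Hence $\hat\Gamma_j$, $\hat S$ and their inverses are bounded.

Let $F(\cdot|x)$ be the conditional distribution function of $\varepsilon$, and put
$$F_b(e|x)=E\big[\Lambda((e-\varepsilon)/b)\mid X=x\big]=\int K_y(u)F(e-bu|x)\,du.$$
For $|e|\le 1/2$, $b\le1/2$ and $x\in I$, the vanishing moments of $K_y$ give
$$|F_b-F|\le Cb^{r+1},\qquad|\partial_eF_b-\varphi|\le Cb^r.\tag{4.1}$$
Write $\Delta=\theta-q$, $B_0=F_{b_0}(0|\cdot)-p$, and $B_j=F_{b_j}(0|\cdot)-F_{b_{j-1}}(0|\cdot)$ for $j\ge1$. By (4.1),
$$E[\psi_0|X=x]=B_0(x)+\varphi(0|x)\Delta(x)+O\big(R(b_0^r+R^{r\wedge1})\big),$$
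$$E[\psi_j|X=x]=B_j(x)+O(Rb_j^r)\qquad(j\ge1).$$
For $j\ge1$, both $B_j$ and $E[\psi_j|X=x]$ are $O(b_j^{r+1})$. Also $\sum_{j=0}^JB_j=O(b_J^{r+1})$.

In the identity
$$F_b(0|x)-p=\int K_y(u)\int_0^{-bu}\varphi(e|x)\,de\,du,$$
replace $\varphi(e|\cdot)$ by its Taylor polynomial at $z$, or by $0$ if $a=0$. This shows that $B_j$ is within $Cb_jH_j^a$ of a polynomial on $Q_j$. Using either this polynomial or zero, for each $j\ge1$ there is a vector $\xi_j$ such that
$$|B_j-U_j^\top\xi_j|\le C\mu_j\ \text{ on }Q_j,\qquad\mu_j=\min(b_jH_j^a,b_j^{r+1}).$$

Let $V_j=E[K_jU_j\psi_j]$. For $j\ge1$ we have $\Gamma_j^{-1}V_j=\xi_j+O(\mu_j+Rb_j^r)$. Since $\Gamma_0\Pi_j\xi_j=E[K_0U_0U_j^\top\xi_j]$ and $Q_0\subset Q_j$,
$$\Gamma_0\Pi_j\Gamma_j^{-1}V_j=E[K_0U_0B_j]+O(\mu_j+Rb_j^r).$$
Replacing the matrices by their estimates changes this term by $O(\epsilon_\Gamma b_j^{r+1})$. The term $j=0$ equals $V_0$ with either set of matrices. Summing over $j$ and using (B)(ii), we obtain
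$$\sum_{j=0}^J\hat\Gamma_0\Pi_j\hat\Gamma_j^{-1}V_j=E[K_0U_0\varphi(0|X)\Delta(X)]+O\big(\ell\delta+b_0\epsilon_\Gamma+R(b_0^r+R^{r\wedge1})\big).$$

Expand $q$ at $z$ to degree $\lceil s\rceil-1$, and $\theta$ to degree $D-1$. On $Q_0$ both remainders are $O(h^s)=O(\delta)$. Thus $\Delta=U_0^\top\xi+O(\delta)$ on $Q_0$, with $e_1^\top\xi=\Delta(z)$. Equivalence of norms on polynomials gives $|\xi|\le C(R+\delta)$. The expectation in the last display is therefore $S\xi+O(\delta)$. Finally,
$$e_1^\top\hat S^{-1}S\xi=\Delta(z)+O\big(\epsilon_S(R+\delta)\big).\qquad∎$$

### Proof of Theorem 3.3

We have $g_z=\sum_jw_j(x)\psi_j(x,y)$, where $w_j$ is supported in $Q_j$ and $|\partial^\alpha w_j|\le CH_j^{-d-|\alpha|}$.

Let $\delta\le b\le1$ and $\lambda=\min(b,h)$. The definition of $\Theta$ gives
$$|\partial^\alpha\theta|/b\le C\lambda^{-|\alpha|},\qquad1\le|\alpha|\le D.\tag{4.2}$$
Consider $G=w_j(x)\Lambda_1((\theta(x)-y)/b)$, for a fixed $\Lambda_1\in C_c^\infty$. Its support has measure $O(H_j^db)$, and $|\partial_x^\alpha G|\le CH_j^{-d}\lambda^{-|\alpha|}$. Hence
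$$\iint\langle\lambda t\rangle^{2D}|\hat G|^2\le CH_j^{-d}b,\qquad\|G\|_\beta^2\le CH_j^{-d}b\lambda^{-2\beta}.\tag{4.3}$$

For $j\ge1$, the function $G_j=w_j\psi_j$ has this form, with $\Lambda_1(u)=\Lambda(u)-\Lambda(u/2)$ and $\lambda=b=b_j$. Since $0<\beta<D$ and the $b_j$ are geometric,
$$\sum_jb_j^{2\beta}\langle b_jt\rangle^{-2D}\le C\langle t\rangle^{-2\beta}.$$
The Cauchy–Schwarz inequality and (4.3) now give
$$\Big\|\sum_{j\ge1}G_j\Big\|_\beta^2\le C\sum_{j\ge1}b_j^{-2\beta}\iint\langle b_jt\rangle^{2D}|\hat G_j|^2\le C\sum_{j\ge1}H_j^{-d}b_j^{-\gamma}.\tag{4.4}$$

For $j=0$, let $b'$ be the first of $b_0,2b_0,4b_0,\dots$ that is at least $h$. Summing over the earlier members $b$ of this sequence,
$$\psi_0=\sum_{b<b'}\Lambda_1\Big(\frac{\theta-y}b\Big)+\Big[\Lambda\Big(\frac{\theta-y}{b'}\Big)-\mathbf 1\{y<0\}\Big]+\big[\mathbf 1\{y<0\}-p\big].$$
Multiply by $w_0$. As in (4.4), the sum contributes at most $Ch^{-d}\sum b^{-\gamma}\le Ch^{-d}(b_0^{-\gamma}+\log n)$. The first bracket vanishes for $|y|>C$, so by (4.2) it contributes at most $Ch^{-d-2\beta}$. The second bracket gives a term $g_2(x)g_3(y)$ with $\|g_2\|_\beta^2\le Ch^{-d-2\beta}$.

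Since $h^{-d}\log n\le Ch^{-d-2\beta}\le C\delta^{-k}$, condition (B)(iii) completes the proof. ∎

### Proof of Theorem 3.4

Note that $\delta\le\bar\rho\le\delta\log^{3/2}n$. Only polynomially many medians are computed, and each uses data independent of the function to which it is applied. For large $C_0$, all of them satisfy the bound of Lemma 3.1 outside an event of probability $C/n$. We work outside this event.

*Fitting.* By Whitney's extension theorem (Stein, 1970, Chapter VI), $q|_I$ extends to $\mathbb R^d$ with $C^s$ norm at most $CL$. Convolve the extension with a smooth kernel of order $D$ and bandwidth $h$. For large $C_1$, this gives an element of $\Theta$ within $C\delta$ of $q$ on $I$. Elements of $\Theta$ are $C/h$-Lipschitz. Therefore, if the grid values are within $\epsilon$ of $q$, their fit is within $2\epsilon+C\delta$ of $q$ on $I$.

*Start.* The functions used at the start have $\mathcal V\le Ch^{-d-2\beta}\le C\delta^{-k}$, so their means are estimated within $C\bar\rho$. These means are
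$$\mu(y')=E\big[K_0(X)\{F(y'-q(X)|X)-p\}\big].$$
On $Q_0$ we have $|q-q(z)|\le Ch^{s\wedge1}$, and $\varphi(e|x)\ge1/(2L)$ for $|e|\le c$. So, for $u>0$,
$$\pm(y'-q(z))\ge Ch^{s\wedge1}+u\quad\Longrightarrow\quad\pm\mu(y')\ge c\min(u,1).$$
The first pilot thus has error $R_0\le C(h^{s\wedge1}+\bar\rho)\le Cn^{-c}$.

*Steps.* Suppose the current error is $R_i\le Cn^{-c}$. The entries of $K_jU_jU_j^\top$ have $\mathcal V\le Ch^{-d-2\beta}$, so $\epsilon_\Gamma\le C\bar\rho$. By (4.3), the entries used for $\hat S$ have $\mathcal V\le C\bar b^{-1}h^{-d-2\beta}$. Their mean is $E[K_0U_0U_0^\top\,\partial_eF_{\bar b}(\Delta(X)|X)]$. By (4.1),
$$\epsilon_S\le C(\bar b^{-1/2}\bar\rho+\bar b^r+R_i^{r\wedge1}).$$
Theorems 3.2 and 3.3 and Lemma 3.1 now yield
$$R_{i+1}\le C(\bar\rho+n^{-c'}R_i),$$
with $c'>0$ independent of $i$ and $\nu$. For $\nu\ge1/c'$ we get $R_\nu\le C\bar\rho$. The bound in expectation follows because $\Theta$ is uniformly bounded and $1/n\le\delta^2$.

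*Last step.* Condition on everything except the final subsample. Outside an event of probability $C/n$, Theorem 3.2 bounds the bias by $C(\ell\delta+n^{-c'}\bar\rho)\le C\ell\delta$. For $N=n$, Theorem 3.3 and Lemma 3.1 bound the mean squared error of $T(g_z)$ by $C(\ell\delta)^2$. Truncation does not increase the error, and it limits the contribution of the exceptional event to $C/n$. ∎

### Proof of Theorem 3.5: upper bounds

Take $N=n$ for pointwise loss and $N=n/\log n$ for uniform loss. Let $k=\kappa$, and let $\ell=\log n$ in the critical case and $\ell=1$ otherwise. Then $\ell\delta\asymp\rho(N)$. By Theorem 3.4, it suffices to satisfy (B).

If $d/s+\gamma/(r+1)\le\kappa$, take $J=0$ and $b_0=\delta^{1/(r+1)}$.

Otherwise $\gamma/(r+1)>2\beta/s$ and $(1/s,1/(r+1))\notin\mathcal T$. Hence $\gamma>0$, $a>sr/(r+1)$, and
$$v_0=\max(1/s,\,1-a/s)<1/(r+1).$$
Put $b_J=\delta^{1/(r+1)}$, where $J$ is the largest integer for which $b_0=2^Jb_J\le\delta^{v_0}$. Then (B)(i) holds and $b_0h^a\le\delta$. Moreover $d/s+\gamma v_0\le\kappa$, because either $v_0=1/s$ or $(1/s,v_0)\in\mathcal T$. So $h^{-d}b_0^{-\gamma}\le C\delta^{-\kappa}$.

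For $1\le j\le J$, put
$$\bar H_j=(\delta/b_j)^{1/a}\in[h,1],\qquad\omega_j=\delta^\kappa\bar H_j^{-d}b_j^{-\gamma}.$$
We have $(\bar H_j,b_j)=(\delta^u,\delta^v)$ with $(u,v)\in\mathcal T$, so $\omega_j\le1$. If $a\gamma\ne d$, the $\omega_j$ are geometric with a fixed ratio different from one. If $a\gamma=d$, they all equal $\delta^{\kappa-\gamma}$, and $\kappa>\gamma$ unless the parameters are critical. Since $J\le C\log n$, in every case $\sum_j\omega_j^{\tau}\le C_\tau\ell$ for each $\tau>0$.

Choose $H_j=\max(h,\omega_j^{1/(2d)}\bar H_j)$. Then
$$b_jH_j^a\le b_jh^a+\delta\,\omega_j^{a/(2d)},\qquad H_j^{-d}b_j^{-\gamma}\le\omega_j^{1/2}\delta^{-\kappa}.$$
Summing over $j$ gives (B)(ii) and (iii). ∎

### Proof of Theorem 3.5: lower bounds

Keep $N,\ell,\delta$ as above. We use Theorems 2.2 and 2.5 of Tsybakov (2009) in the following form. Suppose the laws $P_0,\dots,P_M$ have parameters at pairwise distance at least $\epsilon$. Suppose the Kullback divergences of the samples from that under $P_0$ are bounded, if $M=1$, or are at most $(\log M)/10$, if $M\to\infty$. Then the minimax squared risk is at least $c\epsilon^2$.

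We construct laws indexed by points $z_1,\dots,z_M\in I$. For pointwise loss, $M=1$ and $z_1=z$. For uniform loss, $M\ge n^c$. It suffices to obtain separation of order $c_*\ell\delta$, and $\chi^2$ divergences for one observation of at most $Cc_*^2/N$. Here $c_*$ is a small constant, and $C$ does not depend on it. An auxiliary error sample does not change the divergences.

**Preliminaries.** Let $\varphi_0$ be a smooth density with $p$-quantile $0$, equal to a constant $c_0>0$ near $0$, with $\varphi_0\asymp\langle e\rangle^{-2}$ and $|\varphi_0^{(i)}|\le C_i\langle e\rangle^{-2}$ for all $i$. Let $\zeta_0$ be a real Schwartz function on $\mathbb R^d$ with $\zeta_0(0)=1$ and spectrum in the unit ball.

All hypotheses have the design density $f\propto\langle\cdot\rangle^{-2m}*\zeta_0^2$. It satisfies $f\asymp\langle x\rangle^{-2m}$, has bounded derivatives, and has spectrum in the ball of radius $2$. A *location model* is a law in which $\varepsilon$ has density $\varphi_0$ and is independent of $X$.

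The law $P_0$ will be a location model with bounded $q$. Its density satisfies $\pi_0\asymp\langle x\rangle^{-2m}\langle y\rangle^{-2}$. For a function $G(x,y)$, write
$$G^*(w,y)=EG(w-\eta,y),\qquad\|G\|_*^2=\iint(G^*)^2/\pi_0^*.$$
If $P_l$ has density $\pi_0+G$, the $\chi^2$ divergence of the observed laws is $\|G\|_*^2$. If $|G|\le\epsilon\pi_0$, then $\|G\|_*\le\epsilon$. Also $\pi_0^*\ge c\langle w\rangle^{-2m}\langle y\rangle^{-2}$, because $P(|\eta|\le C)\ge1/2$. Plancherel's identity and Leibniz's rule therefore give
$$\|G\|_*^2\le C\sum_{|\alpha|\le m}\iint\langle y\rangle^2\,\Xi(t)^2\,|\widehat{x^\alpha G}(t,y)|^2dt\,dy.\tag{4.5}$$
The function $\Xi$ is bounded and even. By (E.OS)(ii), there are a unit vector $\omega$ and $c_1>0$ such that, for real $\tau\neq0$,
$$\Xi(\tau\omega+\xi)\le C|\tau|^{-\beta}\quad\text{whenever }|\xi|\le c_1|\tau|.\tag{4.6}$$

**Case 1: $\kappa_0>\kappa_1$.** Here $\ell=1$. Fix an integer $i_0$ with $\delta^{i_0}\le1/n$. Take points $z_l$ that are $\sqrt h$-separated, and put
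$$A_l(x)=c_*\delta\,\zeta_0\Big(\frac{c_1(x-z_l)}{2i_0h}\Big)\cos\frac{\omega\cdot(x-z_l)}h,\qquad\bar A_l=\sum_{l'\ne l}A_{l'}.$$
Let $P_0$ and $P_l$ be the location models with quantile functions $\sum_{l'}A_{l'}$ and $\bar A_l-A_l$.

Outside the ball of radius $\sqrt h/2$ about $z_l$, the function $A_l$ and its derivatives are smaller than any power of $1/n$. Thus the quantile functions have $C^s$ norm at most $Cc_*$, they are separated by at least $c_*\delta$, and $|A_l\bar A_l|\le1/n$.

By Taylor's formula, the difference of the densities is
$$f(x)\big[\varphi_0(y-\bar A_l+A_l)-\varphi_0(y-\bar A_l-A_l)\big]=2\sum_{i<i_0,\ i\text{ odd}}\frac{fA_l^i\,\varphi_0^{(i)}(y)}{i!}+O(\pi_0/n).$$
An odd power of a cosine contains only odd frequencies. So, for odd $i<i_0$, the spectrum of $x^\alpha fA_l^i$ lies within distance $c_1/(2h)+2\le c_1/h$ of the odd multiples of $\omega/h$. There $\Xi\le Ch^\beta$, by (4.6). Also $\|x^\alpha fA_l^i\|_2^2\le Cc_*^2\delta^2h^d$. By (4.5), the divergence is at most
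$$Cc_*^2\delta^2h^{d+2\beta}+Cn^{-2}\le Cc_*^2/N.$$

**Case 2: $\kappa_1\ge\kappa_0$.** Every maximizer $(u,v)$ in (1.3) has $\gamma v\ge2\beta/s$. Hence $\gamma>0$ and $v-u\ge1/(\gamma s)$. It also has $u\ge c>0$, since either $u=1/s$ or $au=1-v\ge r/(r+1)$.

We choose scales $(H_j,b_j)=(\delta^u,\delta^v)$ corresponding to maximizers. In the noncritical case, one pair is used. In the critical case, take all integer powers $b_j$ of two in $[\delta^{1/(r+1)},\delta^{1-a/s}]$, and $H_j=(\delta/b_j)^{1/a}$. Here $a<s$, because $\gamma\ge\kappa_0$. In both cases the number of scales is of order $\ell$, and
$$H_j^db_j^\gamma=\delta^\kappa,\quad\delta\le\min(H_j^s,\,b_j^{r+1},\,b_jH_j^a),\quad H_j\le\delta^c,\quad b_j/H_j\le\delta^{1/(\gamma s)}.\tag{4.7}$$

*Construction.* Fix an integer $i_1\ge\max(\beta,\beta\gamma s)$, so that $(b_j/H_j)^{i_1}\le b_j^\beta$. Choose three smooth functions:

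* $\zeta$ on $\mathbb R$, supported in $[-1,1]$, equal to $1$ on $[-1/2,1/2]$, with vanishing moments of orders $0,\dots,i_1$;
* $\zeta_1$ on $\mathbb R^d$, supported in the unit ball, with $\zeta_1(0)=1$;
* $q_0$, bounded on $\mathbb R^d$ and equal to $\omega\cdot x$ on $[-1,2]^d$.

Take points $z_l$ that are $3\max_jH_j$-separated, and put
$$A_{lj}(x)=c_*\delta\,\zeta_1\big((x-z_l)/H_j\big),\qquad\Delta_l=\sum_jA_{lj}.$$
Let $P_0$ be the location model with quantile function $q_0+\sum_l\Delta_l$. Let $P_l$ have quantile function $q_0+\sum_{l'\ne l}\Delta_{l'}$ and residual density
$$\varphi_l(e|x)=\varphi_0(e-\Delta_l(x))+c_0\sum_jA_{lj}(x)\,b_j^{-1}\zeta'(e/b_j).\tag{4.8}$$
The quantile functions are separated by $\Delta_l(z_l)\asymp c_*\ell\delta$.

*Membership in the class.* The $j$-th summand in (4.8) vanishes, with all its derivatives, outside $b_j/2<|e|<b_j$. These sets are disjoint. The summand has integral zero and size $O(b_j^r)=o(1)$. Hence $\varphi_l(\cdot|x)$ is a density. As $\Delta_l\to0$ uniformly,
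$$\varphi_l(0|x)=c_0,\qquad\int_{-\infty}^0\varphi_l(e|x)\,de=p-c_0\Delta_l(x)+c_0\Delta_l(x)=p.$$

We use the following scaling fact: if $H\le1$ and $|\partial^\alpha g|\le AH^{-|\alpha|}$ for $|\alpha|\le\lceil\sigma\rceil$, then $\|g\|_{C^\sigma}\le CAH^{-\sigma}$. Together with (4.7) and the disjointness of the supports, it gives the following bounds.

* Any sum of distinct $\Delta_l$ has $C^s$ norm at most $Cc_*\delta\sum_jH_j^{-s}\le Cc_*$, the $H_j$ being geometric.
* The sum in (4.8) has $C^r$ norm in $e$ at most $Cc_*\max_j\delta b_j^{-r-1}\le Cc_*$.
* The same sum has $C^a$ norm in $x$ at most $Cc_*\max_j\delta b_j^{-1}H_j^{-a}\le Cc_*$.
* The function $\varphi_0(e-\Delta_l(\cdot))-\varphi_0(e)$ has $C^a$ norm at most $C\ell\delta\max_jH_j^{-a}\le C\ell\max_jb_j=o(1)$.

So all the laws belong to $\mathcal P(s,a,r)$ when $L$ is large and $c_*$ is small.

*Divergence.* The difference of the densities of $P_l$ and $P_0$ is
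$$G(x,y)=c_0f(x)\sum_jA_{lj}(x)\,b_j^{-1}\zeta'\big((y-\omega\cdot x)/b_j\big).$$
It is supported in a fixed bounded set. We may therefore drop $\langle y\rangle^2$ in (4.5) and apply Plancherel's identity in $y$. With $a_j=c_0x^\alpha fA_{lj}$, the Fourier transform of $x^\alpha G$ in both variables is
$$\sum_j\widehat{\zeta'}(b_j\tau)\,\hat a_j(t+\tau\omega).$$
We have $\||\xi|^i\hat a_j\|_2\le Cc_*\delta H_j^{d/2-i}$ for $i=0$ and $i=i_1$. By (4.6) and the boundedness of $\Xi$,
$$\Xi(\xi-\tau\omega)\le C\big(|\tau|^{-\beta}+|\xi/\tau|^{i_1}\big).$$
For fixed $\tau$, the $L^2(dt)$ norm of $\Xi$ times the transform is thus at most
$$Cc_*\delta\sum_jH_j^{d/2}\,|\widehat{\zeta'}(b_j\tau)|\,\big(|\tau|^{-\beta}+|H_j\tau|^{-i_1}\big)\le Cc_*\delta\sum_jH_j^{d/2}b_j^\beta\,\Upsilon(b_j\tau),$$
where $\Upsilon(u)=\min(|u|,u^{-2})$. Here we used $(b_j/H_j)^{i_1}\le b_j^\beta$, and the fact that $\widehat{\zeta'}$ is a Schwartz function that is $O(|u|^{i_1+1})$ at zero.

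The $b_j$ are geometric, so $\sum_j\Upsilon(b_j\tau)\le C$. Apply the Cauchy–Schwarz inequality and integrate in $\tau$:
$$\|G\|_*^2\le Cc_*^2\delta^2\sum_jH_j^db_j^{2\beta-1}\le Cc_*^2\,\ell\,\delta^{2+\kappa}=Cc_*^2/N.\qquad∎$$

### Proof of Theorem 3.6

(i) Fix $s$ and $k\ge(d+2\beta)/s$, and take $N=n$ and $\ell=\log n$. We first give bandwidths that satisfy (B) for every $(a,r)$ with $\kappa(s,a,r)\le k$.

If $d/s+\gamma\le k$, take $J=0$ and $b_0=\delta$.

Otherwise $\gamma>0$, and $v_0=(k-d/s)/\gamma$ lies in $(1/s,1)$. Take $b_0=\delta^{v_0}$ and $H_j=2^{j\gamma/d}h$. Let $J$ be the last index with $b_J\ge\delta$ and $H_J\le1$. Then $H_j^{-d}b_j^{-\gamma}=\delta^{-k}$ and $J\le C\log n$, so (B)(i) and (iii) hold.

To check (B)(ii), write $(H_j,b_j)=(\delta^u,\delta^v)$. Then $0\le u\le1/s$ and $du+\gamma v=k$. If both $v<1/(r+1)$ and $au+v<1$, increasing $v$ slightly would give $\kappa_1>k$. Hence $\min(b_jH_j^a,b_j^{r+1})\le\delta$. By the choice of $J$, we have $b_J\le2\max(\delta,\delta^{k/\gamma})$. Since $k\ge\kappa_1\ge\gamma/(r+1)$, it follows that $b_J^{r+1}\le C\delta$. So (B)(ii) holds.

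Now order the classes so that $k_1\le k_2\le\cdots$. Let $\hat q_i$ use these bandwidths with $k=k_i$ and $s=\min_{j\le i}s_j$. For $j\le i$, condition (3.1) gives $\kappa(s,a_j,r_j)\le k_i$. Also $\mathcal P_j\subset\mathcal P(s,a_j,r_j)$, after enlarging the radius by a constant factor. Choose $D,C_0,C_1,\nu$ large enough for all these finitely many classes.

Put $t_i=n^{-1/(2+k_i)}\log^2n$. By Theorem 3.4, under any law in $\mathcal P_j$, with probability at least $1-C/n$,
$$\|\hat q_i-q\|_\infty\le t_i\quad\text{for all }i\ge j.\tag{4.9}$$
Following Lepski (1991), let $\hat\imath$ be the smallest $i$ such that $\|\hat q_i-\hat q_{i'}\|_\infty\le2t_{i'}$ for all $i'\ge i$. On the event (4.9) we have $\hat\imath\le j$, and so $\|\hat q_{\hat\imath}-q\|_\infty\le3t_j$. The estimators are bounded, which gives (i).

(ii) Suppose that $\max(k_i,k_j)<\kappa=\kappa(s_i,a_j,r_j)$. Use the pointwise lower bound construction, with $M=1$, for the parameters $(s_i,a_j,r_j)$.

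In Case 1, both hypotheses are location models with smooth residual density and $s_i$-smooth quantile function. Both lie in $\mathcal P_i$. In Case 2, $P_0$ is again such a model and lies in $\mathcal P_i$. The law $P_1$ has quantile function $q_0$, which is linear on $I$, and residual density of smoothness $(a_j,r_j)$. It lies in $\mathcal P_j$.

In either case, the minimax squared risk on $\mathcal P_i\cup\mathcal P_j$ is at least $cn^{-2/(2+\kappa)}$. This exceeds both $n^{-2/(2+k_i)}$ and $n^{-2/(2+k_j)}$ by a power of $n$. ∎
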